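# Time-Bounded Reachability in CTMDPs Directly from Schanuel's Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Majumdar, Salamati and Soudjani showed that, assuming Schanuel's conjecture, time-bounded reachability and the existence of a stationary optimal policy are decidable for finite continuous-time Markov decision processes with rational data. Their proof for reachability invokes the conditional decidability of the real field with restricted exponential and trigonometric functions, and they asked for a direct proof. We give a short one. One count of transcendence degrees yields an exact equality test for switch points and reachability probabilities, and both decision procedures follow. The conjecture is needed only for termination. We also give a short, unconditional proof of their reduction from the non-tangential version of the bounded continuous Skolem problem.

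## 1 Introduction

A continuous-time Markov decision process (CTMDP) moves between finitely many states at rates that a policy controls by choosing actions. The *time-bounded reachability problem* asks whether the best probability of reaching a target state by a deadline exceeds a given threshold.

For Markov chains, where there is no choice, the problem is decidable by the Lindemann–Weierstrass theorem [1]. For CTMDPs, some optimal policy is piecewise constant in time [10, 11], and the optimal probability can be approximated numerically [3]. The difficulty lies in exact comparison. Each switch point is a zero of an exponential polynomial whose coefficients depend on the earlier switch points.

Majumdar, Salamati and Soudjani [9] proved decidability under Schanuel's conjecture. They characterise switch points as non-tangential zeros and encode this characterisation in the first-order theory of the reals with restricted exponential, sine and cosine. They then invoke a result of Macintyre and Wilkie that the conjecture makes this theory decidable (see [7], and [8] for the real exponential alone). They point out that no complete proof of that result had been published, and they ask for a proof starting from the conjecture itself [9, Section 3.1]. Their own direct argument covers only the existence of a stationary optimal policy, where no earlier switch points occur.

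This paper gives such a proof, in three steps. First, we consider numbers obtained by adjoining simple zeros of exponential polynomials one at a time. Under Schanuel's conjecture, every equality between these numbers has one of two elementary certificates. Second, this equality test and Taylor's formula decide whether an exponential polynomial is non-negative on a bounded interval. Third, we enumerate policies with such numbers as switch points until one satisfies the Bellman equation. The argument uses no decision procedure for a first-order theory and no classification of switch points by tangency. It handles both decision problems at once.

We also shorten the lower bound of [9]. There, a chain of matrix transformations doubles the dimension, and a rate is then tuned to make a prescribed action initially optimal. We write the rates down in one formula and place the only choice in a state with no incoming transitions. Correctness then follows from one integral.

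Several ideas come from earlier work; see [6] for a survey of algorithms based on Schanuel's conjecture. Richardson [12] gave a conditional zero test for a wider class of numbers. From him we take the idea of searching both for an algebraic reason for vanishing and for a linear relation among exponents. What we add is a short, self-contained proof for the numbers needed here. The first level of Lemma 8 is essentially the coprimality argument of Chonev, Ouaknine and Worrell [4], and the quantity counted in its proof is the predimension used by Zilber [16]. Combining derivatives with a zero test is standard in root isolation [13]. Our reduction perturbs a uniform Markov chain, a device that goes back to Turakainen [14] and that Vahanwala [15] developed in continuous time. From [9] we keep the enumeration of policies and the encoding of a Skolem instance as the difference between two actions.

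The statement we prove is the main theorem of [9].

**Theorem 1.** *Consider finite CTMDPs with rational rates, time bounds and thresholds.*

1. *If Schanuel's conjecture holds, time-bounded reachability (Problem 1) is decidable.*
2. *If Schanuel's conjecture holds, the existence of a stationary optimal policy (Problem 2) is decidable.*
3. *The bounded continuous Skolem problem for non-tangential zeros (Problem 3) reduces to Problem 2.*

## 2 Continuous Time Markov Decision Processes

We use the model and the decision problems of [9].

**Definition 2.** A *CTMDP* consists of a finite state set $S$, a finite non-empty action set $\mathcal D_s$ for each $s\in S$, and a generator matrix $Q^d$ for each *decision vector* $d\in\mathcal D=\prod_s\mathcal D_s$. A generator matrix has non-negative off-diagonal entries and zero row sums. Row $s$ of $Q^d$ depends only on $d(s)$.

**Definition 3.** Given a time bound $B>0$, a *policy* is a measurable map $\pi:[0,B]\to\mathcal D$. It is *stationary* if it is constant.

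A policy induces a Markov process whose transition matrices from time $0$ to time $t$ satisfy
$$\tfrac{d}{dt}P^\pi(t)=P^\pi(t)\,Q^{\pi(t)}\quad\text{almost everywhere},\qquad P^\pi(0)=\mathrm{Id}.$$
Fix a state $\mathsf{good}$ that is *absorbing*, meaning that its row in every $Q^d$ is zero. Let $\mathbf 1_{\mathsf{good}}$ be its indicator vector. The probability of reaching $\mathsf{good}$ from $s$ within time $B$ is entry $s$ of
$$p^\pi:=P^\pi(B)\mathbf 1_{\mathsf{good}}.$$
A policy is *optimal* if it attains $\sup_\pi p^\pi_s$ for every $s$. In both problems below, the rates and $B$ are rational.

**Problem 1.** Given a CTMDP, $B$, and rational thresholds $r_s\in[0,1]$, decide whether $\sup_\pi p_s^\pi>r_s$ for all $s\ne\mathsf{good}$.

**Problem 2.** Given a CTMDP and $B$, decide whether some stationary policy is optimal.

Put $\Phi(v)=\max_{d}Q^dv$, with the maximum taken entrywise. A single $d$ attains it, because the rows can be chosen independently. Since $\Phi$ is Lipschitz, the *Bellman equation*
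$$V'(t)=\Phi(V(t)),\qquad V(0)=\mathbf 1_{\mathsf{good}}\tag{1}$$
has a unique solution on $\mathbb R$. Here $t$ stands for the time remaining. Call $d$ *maximising at $t$* if $Q^dV(t)=\Phi(V(t))$.

**Theorem 4** (Miller [10]; see also [11]).

*(a) Every policy satisfies $p^\pi\le V(B)$. Equality holds if $\pi(B-t)$ is maximising at $t$ for almost all $t\in[0,B]$.*

*(b) The interval $[0,B]$ is a finite union of closed intervals, on each of which one decision vector is maximising throughout.*

In particular, $V(B)$ is the vector of optimal probabilities. This classical theorem is also the starting point of [9]. For completeness, Section 5 contains a proof.

## 3 Conditional Decidability of Problems 1 and 2

### 3.1 Schanuel's Conjecture and its Implications

**Conjecture 5** (Schanuel's Conjecture, **SC**). *If $a_1,\dots,a_n\in\mathbb C$ are linearly independent over $\mathbb Q$, then*
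$$\operatorname{trdeg}_{\mathbb Q}\mathbb Q(a_1,\dots,a_n,e^{a_1},\dots,e^{a_n})\ge n.$$

**Theorem 6** (Main Result). *Under **SC**, Problems 1 and 2 are decidable.*

We first describe the numbers that the algorithm handles. Let $\mathbb A\subset\mathbb C$ be the field of algebraic numbers, in which arithmetic and equality are computable. For a ring $R$ with $\mathbb A\subseteq R\subseteq\mathbb C$, let $\mathcal E(R)$ be the ring of *exponential polynomials* over $R$. These are the finite sums of functions
$$c\,t^le^{\lambda t}\qquad(c\in R,\ l\in\mathbb N,\ \lambda\in\mathbb A)$$
of a real variable $t$. The ring is closed under differentiation. The functions $t^le^{\lambda t}$ are linearly independent, so identities in $\mathcal E(R)$ are checked by comparing coefficients. For a rational matrix $Q$, the entries of $e^{Qt}$ lie in $\mathcal E(\mathbb A)$ and can be computed from the Jordan form.

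**Definition 7.** For real numbers $\tau_1,\dots,\tau_k$, put
$$R_j=\mathbb A[\,\tau_i,\ e^{\lambda\tau_i}: i\le j,\ \lambda\in\mathbb A\,],\qquad R_0=\mathbb A.$$
The sequence is a *tower* if each $\tau_j$ is a simple zero of some real-valued $f_j\in\mathcal E(R_{j-1})$. A number is *named* if it lies in $R_k$ for some tower. We write $\mathcal N$ for the set of named numbers.

A *name* consists of a polynomial expression for the number in the generators of $R_k$ and, for each $j$, an expression for $f_j$ and a compact rational interval $I_j\ni\tau_j$. We require that $f_j'$ has no zero on $I_j$ and that $f_j$ has strictly opposite signs at its endpoints. Thus $\tau_j$ is the only zero of $f_j$ in $I_j$.

An expression is conjugated by conjugating the algebraic numbers in it. We write real numbers and real-valued functions in the form $\varphi+\overline\varphi$, so that being real needs no test. The following facts are unconditional.

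* **(N1)** A concatenation of towers is a tower. Hence finitely many names can be put over one tower, and $\mathcal N$ is a ring whose operations are computable on names.
* **(N2)** Named numbers can be approximated to any precision. Inductively, to approximate $\tau_j$, search $I_j$ for two close rationals at which $f_j$ has opposite signs. Hence "$x\neq0$" is semi-decidable for $x\in\mathcal N$. So is "$f$ has no zero on $I$", for $f\in\mathcal E(\mathcal N)$ and a compact rational interval $I$, by sampling $f$ and bounding $f'$. In particular, the valid names can be enumerated.
* **(N3)** Every real zero of a non-zero real-valued $f\in\mathcal E(\mathcal N)$ is named. Indeed, a zero of order $l$ is a simple zero of $f^{(l-1)}$, so it can be appended to a tower for the coefficients of $f$.
* **(N4)** Given $f\in\mathcal E(\mathcal N)$ and a named real $c$, we can compute a name for $f(c)$, by appending $c$ to a common tower as the zero of $t-c$.

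Schanuel's conjecture enters only through the next lemma.

**Lemma 8.** *Assume **SC**. Let $\tau_1,\dots,\tau_k$ be a tower with $\tau_k\notin\mathbb A\tau_1+\dots+\mathbb A\tau_{k-1}$. If $g\in\mathcal E(R_{k-1})$ vanishes at $\tau_k$, then there are $h,u\in\mathcal E(R_{k-1})$ with*
$$hg=uf_k\qquad\text{and}\qquad h(\tau_k)\ne0.\tag{2}$$

*Proof.* Fix expressions for $f_1,\dots,f_k,g$. Let $K$ be the number field generated by the finitely many $\lambda$ that occur in their factors $e^{\lambda t}$ and $e^{\lambda\tau_i}$. Choose a $\mathbb Q$-basis $\omega_1,\dots,\omega_m$ of $K$, scaled so that each such $\lambda$ is an integer combination of it. Put
$$T_j=K\tau_1+\dots+K\tau_j,\qquad L_j=\mathbb A(a,e^a:a\in T_j),\qquad \delta_j=\operatorname{trdeg}_{\mathbb Q}L_j-\dim_{\mathbb Q}T_j.$$
Also put
$$\xi(t)=(t,e^{\omega_1t},\dots,e^{\omega_mt}),\qquad \Lambda_j=L_j[X_0,X_1^{\pm1},\dots,X_m^{\pm1}].$$
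Then $f_j=F_j\circ\xi$ for some non-zero $F_j\in\Lambda_{j-1}$, and $g=G\circ\xi$ for some $G\in\Lambda_{k-1}$.

We claim that $\delta_j\le\delta_{j-1}$. If $\tau_j\in T_{j-1}$, then $T_j=T_{j-1}$ and nothing changes. Otherwise the dimension grows by $m$. The field $L_j$ is an algebraic extension of $L_{j-1}(\xi(\tau_j))$, and the $m+1$ coordinates of $\xi(\tau_j)$ satisfy the non-trivial relation $F_j=0$. So the transcendence degree grows by at most $m$, which proves the claim.

Now $\delta_0=0$, and **SC** applied to a $\mathbb Q$-basis of $T_k$ gives $\delta_k\ge0$. Hence every $\delta_j$ is zero. Since $\tau_k\notin T_{k-1}$, the field $L_{k-1}(\xi(\tau_k))$ has transcendence degree exactly $m$ over $L_{k-1}$.

The ring $\Lambda_{k-1}$ is a finitely generated $L_{k-1}$-algebra of dimension $m+1$ and a unique factorisation domain. The prime ideal of its elements vanishing at $\xi(\tau_k)$ therefore has height $(m+1)-m=1$, and so is principal [5, I.1.8A and I.1.12A]. Let $P$ generate it, and write $F_k=PH$ and $G=PU$. As $L_{k-1}$ is the fraction field of a subring of $R_{k-1}$, we may rescale $P$ so that $H$ and $U$ have coefficients in $R_{k-1}$.

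Let $p,h,u$ be the compositions of $P,H,U$ with $\xi$. Then $f_k=ph$ and $g=pu$, so $hg=uf_k$. Finally, $p(\tau_k)=0$ gives
$$p'(\tau_k)h(\tau_k)=f_k'(\tau_k)\neq0.\qquad∎$$

**Theorem 9.** *Assume **SC**. Given a name for $x$, one can decide whether $x=0$. Consequently, named reals can be compared exactly.*

*Proof.* We use recursion on the length $k$ of the tower. For $k=0$, the number is algebraic. For $k\ge1$, write $x=g(\tau_k)$ with $g\in\mathcal E(R_{k-1})$. Dovetail the following three searches, testing equalities in $R_{k-1}$ recursively and strict inequalities by (N2).

1. Try to confirm numerically that $x\ne0$. On success, answer "non-zero".
2. Search for $h,u\in\mathcal E(R_{k-1})$ satisfying (2). On success, answer "zero". This is correct because $f_k(\tau_k)=0$.
3. Search for real algebraic $\alpha_1,\dots,\alpha_{k-1}$ such that $\sigma=\sum_{i<k}\alpha_i\tau_i$ lies in the interior of $I_k$ and $f_k(\sigma)=0$. On success we have $\sigma=\tau_k$, so return the answer for $g(\sigma)$. Both $f_k(\sigma)$ and $g(\sigma)$ are explicit elements of $R_{k-1}$, because $e^{\lambda\sigma}=\prod_{i<k} e^{\lambda\alpha_i\tau_i}$.

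If $x\ne0$, the first search succeeds. If $\tau_k\in\mathbb A\tau_1+\dots+\mathbb A\tau_{k-1}$, taking real parts of the coefficients shows that the third succeeds. In the remaining case, the second succeeds by Lemma 8.

To compare two named reals, test their difference for zero. If it is non-zero, approximate it until its sign is known. ∎

### 3.2 Signs of Exponential Polynomials

**Proposition 10.** *Assume **SC**. Given a real-valued $f\in\mathcal E(\mathcal N)$ and named reals $a<b$, one can decide whether $f\ge0$ on $[a,b]$.*

*Proof.* Theorem 9 tells us whether $f$ is identically zero, so suppose it is not. Consider triples $(I,c,l)$, where $I$ is a compact rational interval, $c$ is a named real in its interior, $l\ge0$, and
$$f^{(j)}(c)=0\ \text{ for all } j<l,\qquad f^{(l)}\text{ has no zero on }I.$$
These triples can be enumerated, by (N2), (N4) and Theorem 9. For $t\in I$, Taylor's formula gives $f(t)=f^{(l)}(\eta)(t-c)^l/l!$ with $\eta\in I$. So $f$ has no zero in $I\setminus\{c\}$.

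Every real point is interior to the interval of some triple. At a zero of $f$, let $c$ be that zero, which is named by (N3), and let $l$ be its order. At any other point, take $l=0$ and a nearby rational $c$.

Enumerate triples until their intervals cover a fixed compact rational interval containing $[a,b]$. By compactness this happens after finitely many steps. Sort the distinct numbers among $a$, $b$ and the points $c\in(a,b)$ found. There is no zero of $f$ strictly between neighbours in this list. Thus $f\ge0$ on $[a,b]$ exactly when $f$ is positive at the midpoint of each neighbouring pair, which Theorem 9 decides. ∎

### 3.3 Switch Points are Named Numbers

A *schedule* consists of times $0=t_0<t_1<\dots<t_k=B$ and decision vectors $d_1,\dots,d_k$. It describes the policy that plays $d_i$ while the remaining time is between $t_{i-1}$ and $t_i$. Define functions on $\mathbb R$ by
$$W_0(t)=\mathbf 1_{\mathsf{good}},\qquad W_i(t)=e^{Q^{d_i}(t-t_{i-1})}\,W_{i-1}(t_{i-1}).$$
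If $t_0,\dots,t_{i-1}$ are named, then by (N1) and (N4) the entries of $W_i$ are computable elements of $\mathcal E(\mathcal N)$.

Call the schedule *greedy* if
$$(Q^{d_i}-Q^d)\,W_i(t)\ge0\qquad\text{for all } 1\le i\le k,\ d\in\mathcal D,\ t\in[t_{i-1},t_i].\tag{3}$$
Condition (3) says that $W_i'=\Phi(W_i)$ on $[t_{i-1},t_i]$. By uniqueness of solutions and induction on $i$, it implies $W_i=V$ on that interval. By Theorem 4, a greedy schedule therefore describes an optimal policy, and $W_k(B)=V(B)$.

**Lemma 11.** *For rational rates and rational $B$, there is a greedy schedule whose times are all named.*

*Proof.* Take the finitely many intervals $J$ of Theorem 4(b), with their decision vectors $d_J$. Enlarge each $J$ to a maximal subinterval of $[0,B]$ on which $d_J$ is maximising. It remains closed, by continuity.

Start with $t_0=0$. Given $t_{i-1}<B$, some $J$ contains $[t_{i-1},t_{i-1}+\varepsilon]$ for some $\varepsilon>0$. Put $d_i=d_J$ and $t_i=\max J$. No $J$ is used twice, so the process reaches $B$. On $[t_{i-1},t_i]$ we have $V'=Q^{d_i}V$. Hence $W_i=V$ there, and the schedule is greedy.

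The times $0$ and $B$ are rational, so they are named. Suppose that $t_0,\dots,t_{i-1}$ are named and $t_i<B$. The entries of $(Q^{d_i}-Q^d)W_i$, for $d\in\mathcal D$, are finitely many real-valued members of $\mathcal E(\mathcal N)$, all non-negative at $t_i$.

If each were either identically zero or positive at $t_i$, all would stay non-negative a little beyond $t_i$. Then $W_i$ would continue to equal $V$, and $d_i$ would remain maximising. This contradicts the maximality of $J$. So one of these functions vanishes at $t_i$ without being identically zero, and $t_i$ is named by (N3). ∎

### 3.4 Conditional Decidability

*Proof of Theorem 6.* Enumerate the schedules with named times, using (N2) and Theorem 9. Test each for condition (3) by Proposition 10. By Lemma 11 we eventually find a greedy one, which gives names for the entries of $V(B)=W_k(B)$.

Problem 1 asks whether $V_s(B)>r_s$ for all $s\neq\mathsf{good}$. Problem 2 asks whether $e^{Q^dB}\mathbf 1_{\mathsf{good}}=V(B)$ for one of the finitely many $d\in\mathcal D$. Theorem 9 decides both. ∎

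This proves parts (1) and (2) of Theorem 1.

**Remark 12.** Lemma 8 was used only to show that a search terminates. Any answer that these algorithms return is correct whether or not **SC** holds.

## 4 Lower Bound: Continuous Skolem Problem

A zero of a real function is *non-tangential* if the function is strictly positive just to one side of it and strictly negative just to the other. We use the version of the Skolem problem stated in [9].

**Problem 3.** Let $z$ solve $z^{(n)}+c_{n-1}z^{(n-1)}+\dots+c_0z=0$, where the coefficients and the initial values $z(0),\dots,z^{(n-1)}(0)$ are given rationals. Given a rational $B>0$, decide whether $z$ has a non-tangential zero in $(0,B)$.

With $A$ the companion matrix and $x$ the vector of initial values, $z(t)$ is the first entry of $e^{At}x$. Being analytic, $z$ either vanishes identically or has finitely many zeros in $[0,B]$. So it has a non-tangential zero in $(0,B)$ exactly when it takes both positive and negative values on $[0,B]$.

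**Theorem 13.** *From an instance of Problem 3 of order $n$, one can construct in polynomial time a CTMDP with rational rates and $n+4$ states, such that $z$ has a non-tangential zero in $(0,B)$ if and only if no stationary policy is optimal for the bound $B$.*

*Proof.* We first build a Markov chain on $S_0=\{0,1,\dots,n,\mathsf{good},\mathsf{bad}\}$, with $\mathsf{good}$ and $\mathsf{bad}$ absorbing. Define row vectors by their action on $v\in\mathbb R^{S_0}$: let $a_0=0$ and
$$a_iv=\sum_{j=1}^nA_{ij}(v_j-v_0)+x_i(v_{\mathsf{good}}-v_{\mathsf{bad}})\qquad(1\le i\le n).$$
Let $M$ be the largest absolute value of an entry of the $a_i$. For $0\le i\le n$, give state $i$ the row $q_i$ defined by
$$q_iv=a_iv+M\sum_{s\in S_0}(v_s-v_i).$$
Its entries sum to zero and its off-diagonal entries are non-negative, as required.

Let $V$ be the solution of (1) for this chain, so that $V_{\mathsf{good}}\equiv1$ and $V_{\mathsf{bad}}\equiv0$. Put $\rho=(n+3)M$ and $D_i=V_i-V_0$ for $1\le i\le n$. Since $(q_i-q_0)v=a_iv-\rho(v_i-v_0)$, we have
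$$D'=(A-\rho\,\mathrm{Id})D+x,\qquad D(0)=0.$$
It follows that $D'(t)=e^{-\rho t}e^{At}x$. The row vector $w=q_1-q_0$ thus satisfies
$$wV(t)=D_1'(t)=e^{-\rho t}z(t).\tag{4}$$

**Construction of the CTMDP.** Split $w=w^+-w^-$ into its positive and negative parts. The entries of $w$ sum to zero, so those of $w^+$ and $w^-$ have the same sum $\mu$. Add a state $\star$ with no incoming transitions and two actions, $+$ and $-$. Their vectors of rates into $S_0$ are $w^+$ and $w^-$.

The reachability probabilities from $S_0$ are still given by $V$, under every policy. At $\star$, the optimal value $V_\star$ and the values $U_\pm$ of the two stationary policies start at $0$ and satisfy
$$V_\star'=-\mu V_\star+\max(w^+V,\,w^-V),\qquad U_\pm'=-\mu U_\pm+w^\pm V.$$
Subtracting and using (4) gives
$$V_\star(B)-U_\pm(B)=\int_0^Be^{-\mu(B-t)}\,e^{-\rho t}\max\bigl(0,\mp z(t)\bigr)\,dt.$$
So always playing $+$ is optimal exactly when $z\ge0$ on $[0,B]$, and always playing $-$ is optimal exactly when $z\le0$ on $[0,B]$. Both fail exactly when $z$ takes both signs. ∎

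This proves part (3) of Theorem 1.

## 5 Appendix: A Proof of Theorem 4

The argument for (a) is standard. The argument for (b) expresses Miller's lexicographic choice [10] through formal power series. It uses one-sided neighbourhoods and compactness as Rabe and Schewe do [11].

**(a)** The function $t\mapsto P^\pi(t)V(B-t)$ is absolutely continuous. It equals $V(B)$ at $t=0$ and $p^\pi$ at $t=B$. Almost everywhere, its derivative is
$$P^\pi(t)\bigl(Q^{\pi(t)}V(B-t)-\Phi(V(B-t))\bigr).$$
This is entrywise at most zero, since $P^\pi(t)$ has non-negative entries. It is zero whenever $\pi(t)$ is maximising at $B-t$.

**(b)** Order $\mathbb R[[\theta]]$ by declaring a series positive if its lowest non-zero coefficient is positive. This order is total. So $\Phi(Y)=\max_dQ^dY$ is defined for a vector $Y$ of formal series, and again a single $d$ attains it. Since the order is lexicographic, the coefficient of $\theta^j$ in $\Phi(Y)$ depends only on the coefficients of $\theta^0,\dots,\theta^j$ in $Y$.

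Fix $t\in[0,B]$ and a sign $\eta\in\{1,-1\}$. The formal equation
$$Y'=\eta\,\Phi(Y),\qquad Y(0)=V(t)$$
can thus be solved one coefficient at a time. Choose $d$ with $\Phi(Y)=Q^dY$. Then $Y=e^{\eta\theta Q^d}V(t)$, which converges everywhere.

For each $d'\in\mathcal D$, every entry of $(Q^d-Q^{d'})Y$ is zero or has a positive lowest coefficient. All these entries are therefore non-negative, as real functions, on some $[0,\varepsilon]$ with $\varepsilon>0$. There $Y$ solves $Y'=\eta\Phi(Y)$ as a real function, so $Y(\theta)=V(t+\eta\theta)$ by uniqueness. Hence $d$ is maximising on the closed interval between $t$ and $t+\eta\varepsilon$.

Taking both signs, every $t\in[0,B]$ has a neighbourhood that is the union of two such intervals. Finitely many of these neighbourhoods cover $[0,B]$. Intersecting their intervals with $[0,B]$ proves (b). ∎
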